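# Exact fit and optimal intervals for realised class totals

Claude

*Autonomous unpublished manuscript*

**Abstract.** How precisely do the scores in a portfolio determine the number of borrowers who default, or the loss that they cause? We study intervals for such realised totals that keep their confidence level for every fixed assignment of class labels. We show that the shortest attainable expected length is governed by an *exact fit modulus*. This is the range of the total over those models that reproduce the feature distribution exactly and are close to a prior probability shift. The characterisation holds up to universal constants, for any sample size, number of classes and component densities, and its leading constant is sharp at high confidence. We then construct an interval from maximum likelihood fits of cost-tilted mixture components. It uses only the density ratios. With $k$ classes and error probability $\delta$, it is optimal for all class priors at once, up to a factor of order $1+k/\log(2/\delta)$. We prove that no method can avoid this factor.

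## 1 Introduction

Inference on a fixed collection of unobserved class labels goes back to the compound decision problem of Robbins [17]. In machine learning it reappeared as *quantification*: to estimate how many members of a test set belong to a class, or what cost they account for [10]. Tasche [20] showed that the maximum likelihood (ML) fit of a mixture with known components, if its weights are positive, can be turned into an exact fit of the feature distribution without changing the density ratios. From this he derived point estimates of class probabilities, costs and loss rates.

In this note we determine how accurately the *realised* totals can be inferred. This differs from estimating mixture weights. A perfect classifier reveals the class counts among $n$ examples exactly, whereas $n$ times a mixture weight remains uncertain to order $\sqrt n$. The answer we seek should cover nearly perfect classifiers, nearly useless ones, and rare or absent classes.

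Our starting point is to apply the exact fit property to components that have been tilted by the cost. The equations which say that the fitted components are densities then become one exponential moment bound per class. Hence they give an interval that is valid for arbitrary labels. Exact fits also give the matching lower bound, because the features cannot tell two of them apart.

In Section 2 we characterise the optimal length. In Section 3 we show that ML attains it without knowledge of the prior, at the smallest possible price up to universal constants. Sections 4 and 5 treat cost quantification and loss rates, and Section 6 concludes.

## 2 The exact fit modulus

**Assumption 1.** $f_1,\dots,f_k$ are probability densities with respect to a $\sigma$-finite measure $\mu$ on $(\Omega,\mathcal H)$. Under $\mathrm P_y$, for a label vector $y\in\{1,\dots,k\}^n$, the features $X_1,\dots,X_n$ are independent and $X_i$ has density $f_{y_i}$. The cost functions $c_i:\Omega\times\{1,\dots,k\}\to[0,1]$ are measurable and known. The realised total is
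$$T=\sum_{i=1}^n c_i(X_i,y_i).$$

Thus the unit of cost is the largest amount that one example can contribute. An interval $I$ computed from the features is *honest* if $\mathrm P_y[T\notin I]\le\delta$ for all $y$. Its length is $|I|$. Throughout, $0<\delta<1$ and
$$s=\log(2/\delta).$$

Let $\Delta$ be the simplex of class priors. For $q\in\Delta$, let $g_q=\sum_jq_jf_j$, and let $P_q$ be the law on $\Omega\times\{1,\dots,k\}$ with density $q_jf_j(x)$. For $\mathbf p=(p_1,\dots,p_n)\in\Delta^n$, the expectation $\mathrm E_{\mathbf p}$ refers to independent pairs $(X_i,Y_i)\sim P_{p_i}$. If all $p_i$ equal $p$, we write $p$ for $\mathbf p$.

**Problem.** *Determine*
$$\mathcal L_\delta(\mathbf p)=\inf_{I\text{ honest}}\mathrm E_{\mathbf p}|I|\qquad\text{and}\qquad \mathcal L^*_\delta=\inf_{I\text{ honest}}\ \max_y\mathrm E_y|I|,$$
*and find one honest interval that comes close to $\mathcal L_\delta(p)$ for every $p$.*

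The infimum in $\mathcal L_\delta(\mathbf p)$ includes intervals tailored to $\mathbf p$. Benchmarks of this kind are used in shape-constrained regression [4]. The closest earlier work is as follows.

- **Approximate and Bayesian intervals.** Prediction intervals for class counts are studied in [1, 11, 21]. Zhang [22] gives asymptotic information bounds for sums like $T$. These works do not determine the best finite-sample length for arbitrary labels.
- **Moduli of continuity.** For linear functionals of a parameter in a convex model, accuracy is governed by a modulus of continuity [7, 8], and affine estimators are nearly optimal [7, 12]. Here, however, the label vectors form a discrete set and $T$ may be random.
- **Fixed labels.** Polyanskiy and Wu [16] extend the modulus theory to averages over fixed parameters, under quadratic loss and for general parameter spaces. Their lower bound loses an additive term of order $\sqrt n$ on the scale of $T$. For a good classifier, the whole error is smaller than this term.

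Call $Q=(Q_1,\dots,Q_n)$ an *exact fit* of $\mathbf p$ if each $Q_i$ is a law on $\Omega\times\{1,\dots,k\}$ whose first marginal has density $g_{p_i}$. Its value, and its Kullback–Leibler (KL) distance from the mixture model, are
$$v(Q)=\sum_i\int c_i\,dQ_i,\qquad D(Q)=\sum_i\min_{q\in\Delta}\mathrm{KL}(Q_i\,\|\,P_q).$$
For $r\ge0$, let $u_r$ and $l_r$ be the supremum and the infimum of $v(Q)$ over the exact fits with $D(Q)\le r$. The *exact fit modulus* is
$$\omega_r(\mathbf p)=u_r-l_r .$$
The choice $Q_i=P_{p_i}$ is always feasible, $v$ is affine and $D$ is convex. So $u_r$ and $\omega_r$ are concave and non-decreasing in $r$, and
$$\omega_{ar}\le a\,\omega_r\qquad\text{for }a\ge1.\tag{1}$$

**Theorem 1.** *Under Assumption 1 the following statements hold.*

*a) $\mathcal L_\delta(\mathbf p)\le(1+\delta)\,\omega_s(\mathbf p)$.*

*b) If $\delta\le1/10$, then $\mathcal L_\delta(\mathbf p)\ge\omega_s(\mathbf p)/700-2/5$.*

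*c) For every $\eta\in(0,1)$ there are $\delta_\eta>0$ and $b_\eta<\infty$, depending on $\eta$ alone, such that $\mathcal L_\delta(\mathbf p)\ge(1-\eta)\,\omega_s(\mathbf p)-b_\eta$ whenever $\delta\le\delta_\eta$.*

*d) Statements a) to c) remain true with $\mathcal L^*_\delta$ and $\sup_{\mathbf p}\omega_s(\mathbf p)$ in place of $\mathcal L_\delta(\mathbf p)$ and $\omega_s(\mathbf p)$.*

*For the upper bounds it suffices to use intervals whose end points have the additive form $\sum_ia_i(X_i)+\text{const}$.*

We prepare the proof with two lemmas. For $\theta\in\mathbb R$ define
$$h^\theta_{i,q}(x)=\sum_jq_jf_j(x)e^{\theta c_i(x,j)},\qquad F_i(\theta,q)=\int_{\{g_{p_i}>0\}} g_{p_i}\log\frac{h^\theta_{i,q}}{g_{p_i}}\,d\mu,$$
and let $\varphi(\theta)=\sum_i\sup_qF_i(\theta,q)$. Maximising $F_i(\theta,\cdot)$ means fitting the tilted components to $g_{p_i}$ by ML.

**Lemma 1.** *a) $F_i(\theta,\cdot)$ attains a finite maximum at some $q^*$. Let $A_i^\theta=\log(h^\theta_{i,q^*}/g_{p_i})$ where both functions are positive, and $A_i^\theta=+\infty$ elsewhere. Then*
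$$\int f_j(x)\,e^{\theta c_i(x,j)-A^\theta_i(x)}\,\mu(dx)\le1,\qquad j=1,\dots,k.\tag{2}$$

*b) For every exact fit $Q$ and every $q\in\Delta$,*
$$\theta\int c_i\,dQ_i-\mathrm{KL}(Q_i\,\|\,P_q)\le F_i(\theta,q).\tag{3}$$
*If the right-hand side is finite, equality holds for the law $Q_i^{\theta,q}$ with density $g_{p_i}(x)\,q_jf_j(x)e^{\theta c_i(x,j)}/h^\theta_{i,q}(x)$.*

*c) For $r>0$,*
$$u_r=\inf_{\theta>0}\frac{\varphi(\theta)+r}{\theta},\qquad l_r=\sup_{\theta<0}\frac{\varphi(\theta)+r}{\theta}.\tag{4}$$

*Proof.* We drop the indices $i$ and $\theta$, and write $g=g_p$ and $h_j=f_je^{\theta c(\cdot,j)}$.

a) We have $g\log(h_q/g)\le e^{|\theta|}\sum_jf_j$. By Fatou's lemma, $F$ is upper semicontinuous on $\Delta$. Since $F(p)\ge-|\theta|$, the maximum is attained and finite. In particular, $h_{q^*}>0$ almost everywhere on $\{g>0\}$. For $0<\epsilon\le1/2$, optimality gives
$$\int g\,\epsilon^{-1}\log\bigl(1+\epsilon(h_j/h_{q^*}-1)\bigr)\,d\mu\le0 .$$
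The factor multiplying $g$ is at least $-2\log2$, and it increases to $h_j/h_{q^*}-1$ as $\epsilon\downarrow0$. Monotone convergence yields (2).

b) If $F(q)$ is finite, the left-hand side of (3) equals $F(q)-\mathrm{KL}(Q\,\|\,Q^{\theta,q})$. Otherwise $\mathrm{KL}(g\,\|\,g_q)=\infty$, and both sides are $-\infty$.

c) By b), $\varphi(\theta)=\sup_Q\{\theta v(Q)-D(Q)\}$. Hence $u_r\le(\varphi(\theta)+r)/\theta$ for $\theta>0$. Conversely, let $\tau_0\ge0$ be a supergradient of the concave function $u$ at $r$. For $\tau>\tau_0$,
$$\tau\varphi(1/\tau)\le\sup_{r'\ge0}(u_{r'}-\tau r')\le u_r-\tau_0r .$$
Add $\tau r$ and let $\tau\downarrow\tau_0$. The formula for $l_r$ follows on replacing $c_i$ by $1-c_i$. ∎

**Remark 1.** The $q^*$-weighted average of the integrals in (2) is one. So equality holds whenever $q^*_j>0$. For these $j$, the functions $g\,h_j/h_{q^*}$ are probability densities that fit $g$ exactly and have the ratios of the tilted components. For positive weights this is Theorem 1 a) of [20]. The inequality at the boundary is the familiar optimality condition for reverse information projections [5, 13].

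The next lemma allows us to work with bounded likelihood ratios.

**Lemma 2.** *Let $0<\epsilon<1$ and $K>0$, and let $Q$ be an exact fit with $D(Q)\le s$. Then there are an exact fit $Q'$ and priors $q_i'$ with*
$$\sum_i\mathrm{KL}(Q_i'\,\|\,P_{q_i'})\le(1-\epsilon)s,\qquad\frac{dQ_i'}{dP_{q_i'}}\le\frac{e^K}{\epsilon},\qquad v(Q')\ge(1-\epsilon)v(Q)+\epsilon\,\mathrm E_{\mathbf p}T-\frac sK .$$

*Proof.* Let $q_i$ attain the minima in $D(Q)$. Put $q_i'=(1-\epsilon)q_i+\epsilon p_i$ and $\bar Q_i=(1-\epsilon)Q_i+\epsilon P_{p_i}$. By convexity, $\sum_i\mathrm{KL}(\bar Q_i\,\|\,P_{q_i'})\le(1-\epsilon)s$.

For $0\le\theta\le K$ consider the exact fit $(Q_i^{\theta,q_i'})_i$. Its likelihood ratios are at most $e^K/\epsilon$, because $h^\theta_{i,q_i'}\ge\epsilon g_{p_i}$. Denote its value by $v(\theta)$, and let $d(\theta)=\sum_i\mathrm{KL}(Q_i^{\theta,q_i'}\,\|\,P_{q_i'})$. Both functions are continuous: $v$ by dominated convergence, and $d$ because $d(\theta)=\theta v(\theta)-\sum_iF_i(\theta,q_i')$. Lemma 1 b) gives
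$$\theta\,v(\bar Q)-(1-\epsilon)s\le\theta\,v(\theta)-d(\theta).$$
In particular, $d(0)\le(1-\epsilon)s$.

Let $\theta^*$ be the largest $\theta\in[0,K]$ with $d(\theta)\le(1-\epsilon)s$. If $\theta^*=K$, then $v(\theta^*)\ge v(\bar Q)-s/K$. Otherwise $v(\theta)\ge v(\bar Q)$ on $(\theta^*,K]$, and by continuity also at $\theta^*$. In both cases $Q_i'=Q_i^{\theta^*,q_i'}$ has the required properties. ∎

*Proof of Theorem 1.* **a)** Call $(\tau,a_1,\dots,a_n)$, with $\tau>0$, a *score system* if
$$\int f_j\,e^{(c_i(\cdot,j)-a_i)/\tau}\,d\mu\le1\qquad\text{for all }i,j.$$
Put $U=\sum_ia_i(X_i)+\tau s$. By independence,
$$\mathrm E_y\,e^{(T-U)/\tau}\le e^{-s}=\delta/2\qquad\text{for every }y.\tag{5}$$
A score system for the costs $1-c_i$ gives an upper bound for $n-T$, hence a lower bound $L$ for $T$. By Markov's inequality, the possibly empty interval $I=[L,U]$ is honest.

If $U$ is integrable, (5) implies $\mathrm E_{\mathbf p}(T-U)_+\le\tau e^{-s}$ and, by Jensen's inequality, $\mathrm E_{\mathbf p}(U-T)\ge\tau s$. Therefore $\mathrm E_{\mathbf p}(U-T)_+\le(1+\delta)\mathrm E_{\mathbf p}(U-T)$. The same applies to $T-L$, so
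$$\mathrm E_{\mathbf p}|I|\le(1+\delta)\,\mathrm E_{\mathbf p}(U-L).\tag{6}$$
By (2), for each $\theta>0$ the choice $\tau=1/\theta$, $a_i=A_i^\theta/\theta$ is a score system. It has $\mathrm E_{\mathbf p}U=(\varphi(\theta)+s)/\theta$. Together with (4) and (6), this proves a).

For b) and c), fix an honest interval $I$. Averaging over labels shows that $T\notin I$ has probability at most $\delta$ under every product $\bigotimes_iP_{q_i}$.

Any two exact fits $Q^+$ and $Q^-$ can be realised on the same features. Draw independent $X_i$ with densities $g_{p_i}$, and then labels $Y_i^\pm$ independently from the conditional laws of $Q_i^\pm$. Let $T^\pm$ be the two totals, and put
$$\zeta=T^+-T^-,\qquad m=\mathrm E\zeta=v(Q^+)-v(Q^-),\qquad\sigma^2=\operatorname{var}\zeta .$$
Then $\zeta-m$ is a sum of independent centred variables bounded by $2$. The interval has the same law as under $\mathbf p$. On the event $H=\{T^+\in I,\ T^-\in I\}$ we have $|I|\ge|\zeta|$.

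**b)** Suppose that $D(Q^\pm)\le s/70$. Write $\mathrm{kl}$ for the KL distance between Bernoulli laws. The function $\mathrm{kl}(1/5\,\|\,\delta)-\log(2/\delta)/70$ decreases on $(0,1/10]$ and is positive at $1/10$. By the data processing inequality, each of the events $T^\pm\notin I$ therefore has probability at most $1/5$.

Next, $\mathrm P[\zeta\ge m-4]\ge1/2$. For $\sigma\le4$ this is Cantelli's inequality. For $\sigma>4$ we use the Berry–Esseen theorem, which bounds the error of the normal approximation by $0.56\,\sigma^{-3}$ times the sum of the third absolute central moments [19]. Here that error is at most $1.12/\sigma$, while the standard normal distribution function at $4/\sigma$ is at least $1/2+1.36/\sigma$.

Hence $|I|\ge m-4$ with probability at least $1/10$. Taking the supremum over $Q^\pm$ gives $\mathrm E_{\mathbf p}|I|\ge(\omega_{s/70}-4)/10$. Now apply (1).

**c)** Let $\epsilon=\eta/16$ and $K=\epsilon^4s$. Take two exact fits with $D\le s$ whose values differ by $w\ge0$. Apply Lemma 2 to the one with the larger value, and to the other with costs $1-c_i$. This gives exact fits $Q^\pm$ with
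$$m\ge(1-\epsilon)w-2\epsilon^{-4}.\tag{7}$$
For either of them, the log-likelihood ratios $z_i=\log(dQ_i^\pm/dP_{q_i'})$ are at most $B=K+\log(1/\epsilon)$. For $z\le B$ we have
$$z^2\le(2+B)(e^{-z}-1+z).$$
For $z\le0$ this follows from Taylor's formula, and for $z\ge0$ from $e^{-z}\ge(2-z)/(2+z)$. Under $Q_i^\pm$ the mean of $e^{-z_i}$ is at most one. Thus $Z=\sum_iz_i$ has mean at most $(1-\epsilon)s$ and variance at most $(2+B)s$. Splitting according to whether $Z>(1-\epsilon/2)s$, we obtain
$$\mathrm P[T^\pm\notin I]\le\frac{4(2+B)}{\epsilon^2s}+\delta e^{(1-\epsilon/2)s}=4\epsilon^2+\frac{4(2+\log(1/\epsilon))}{\epsilon^2s}+2e^{-\epsilon s/2}.$$
So $\mathrm P[H^c]\le9\epsilon^2$ once $s$ exceeds a number that depends only on $\epsilon$.

Suppose that $m\ge0$. If $\sigma\ge2$, then $\mathrm E(\zeta-m)^4\le3\sigma^4+4\sigma^2\le4\sigma^4$. Hölder's inequality then gives $\mathrm E|\zeta-m|\ge\sigma/2$, whence $\mathrm E\zeta_+\ge\sigma/4$. For all values of $\sigma$ it follows that
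$$(\mathrm E\zeta^2)^{1/2}\le m+\sigma\le5\,\mathrm E\zeta_++2 .$$
By the Cauchy–Schwarz inequality,
$$\mathrm E_{\mathbf p}|I|\ge\mathrm E[\zeta_+\mathbf 1_H]\ge\mathrm E\zeta_+-3\epsilon\,(5\,\mathrm E\zeta_++2)\ge(1-15\epsilon)m-6\epsilon .$$
For $m<0$ the resulting bound is trivial. Inserting (7) and letting $w\to\omega_s$ proves c), with $b_\eta=3\epsilon^{-4}$.

**d)** The lower bounds follow because $\mathrm E_{\mathbf p}$ is an average of the $\mathrm E_y$.

For the upper bound, consider pairs of score systems, one for each end point, whose scores are integrable under every $f_j$. These pairs form a convex set, since $(\tau,a)\mapsto\tau e^{(c-a)/\tau}-\tau$ is convex. The quantity $\mathrm E_{\mathbf p}(U-L)$ is affine in the pair and, by additivity, affine in $\mathbf p$. Its infimum $J(\mathbf p)$ over the pairs is finite, non-negative and concave.

If all entries of $\mathbf p$ are positive, the scores from a) are integrable under every $f_j$, so $J(\mathbf p)\le\omega_s(\mathbf p)$. By concavity, the supremum of $J$ over such $\mathbf p$ is its supremum over $\Delta^n$. As $\Delta^n$ is compact, the minimax theorem yields pairs for which $\max_y\mathrm E_y(U-L)$ is arbitrarily close to $\sup J$. Now apply (6) at the vertices of $\Delta^n$. ∎

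**Remark 2.** a) The additive constants cannot be omitted. Let $n=1$, let $T$ indicate one of two classes, and let the feature equal the label except with probability $\delta$. Then a single point is an honest interval, although $\omega_s(p)>0$ for positive $p$.

b) If all costs and all priors are equal, convexity allows us to take all $Q_i$ equal. The lower bounds then apply even to intervals that are valid only for i.i.d. labels. So protection against arbitrary labels changes the benchmark by no more than the constants in Theorem 1.

## 3 Maximum likelihood intervals

The interval in Theorem 1 a) depends on the prior and on the densities themselves. In a quantification problem the prior is unknown, and a classifier supplies only density ratios. We now replace the population fit by a sample fit.

**Assumption 2.** Assumption 1 holds, and all cost functions equal one function $c$.

Dropping the index $i$ from $h$, define
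$$\ell(\theta)=\max_{q\in\Delta}\sum_{i=1}^n\log h_q^\theta(X_i),\qquad\Phi(\theta)=\ell(\theta)-\ell(0).$$
The *ML interval* is
$$I_{\rm ML}=\Bigl[\ \sup_{\theta<0}\frac{\Phi(\theta)+t}{\theta},\ \ \inf_{\theta>0}\frac{\Phi(\theta)+t}{\theta}\ \Bigr],\qquad t=\min_{0<\lambda<1}\frac{s-2k\log(1-\lambda)}{\lambda^2}.\tag{8}$$
The choices $\lambda=0.7$ and $\lambda=s/(s+k)$ show that
$$t\le3s+5k,\qquad t\le(1+k/s)^2\bigl(s+2k\log(1+s/k)\bigr).\tag{9}$$

Each value $\ell(\theta)$ is an ordinary fit of mixture weights, which the EM algorithm [18] can compute. Since $\Phi$ is convex, each end point in (8) is found by a one-dimensional convex search in $1/|\theta|$.

Multiplying all $f_j$ by a common positive function leaves $\Phi$ unchanged. The following theorem therefore applies whenever the training and test sets have the same density ratios, which is the assumption proposed in [20]. The $f_j$ are then the unknown test set densities.

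**Theorem 2.** *Under Assumption 2, $I_{\rm ML}$ is honest. For every $p\in\Delta$,*
$$\mathrm E_p|I_{\rm ML}|\le\omega_{t+k-1}(p).$$
*If the label vector $y$ has relative class frequencies $p$, then $\mathrm E_y|I_{\rm ML}|\le\omega_{t+5k}(p)$.*

The proof uses two auxiliary inequalities. For the multinomial likelihood, the first is due to Agrawal [2]. A sharper tail bound for mixing one variable with a constant is in [14]. Our argument uses the shrinking of the simplex from [3] and partial Bayes factors [15].

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be independent random vectors in $[0,\infty)^k\setminus\{0\}$ whose coordinates have means at most one. Put $r_i(q)=\sum_jq_j\xi_{ij}$. Then, for $0<\lambda<1$,*
$$\mathrm E\max_{q\in\Delta}\prod_ir_i(q)^\lambda\le(1-\lambda)^{1-k}.$$

*Proof.* Let $\alpha=1-\lambda$, and let $\hat q$ be a maximiser. For $S\subseteq\{1,\dots,m\}$ put
$$w_S=\alpha^{|S|}\lambda^{m-|S|},\qquad Z_S=\int_\Delta\prod_{i\in S}r_i(q)\,dq>0,$$
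and write $Z=Z_{\{1,\dots,m\}}$. Restricting the integral $Z$ to $\lambda\hat q+\alpha\Delta$ gives
$$Z\ge\alpha^{k-1}\int_\Delta\prod_i\bigl(\lambda r_i(\hat q)+\alpha r_i(q)\bigr)dq=\alpha^{k-1}\sum_Sw_SZ_S\prod_{i\notin S}r_i(\hat q).$$
We now use $r^{\lambda/2}\le\alpha+\lambda\sqrt r$, followed by the Cauchy–Schwarz inequality:
$$\prod_ir_i(\hat q)^\lambda\le\Bigl(\sum_Sw_S\prod_{i\notin S}\sqrt{r_i(\hat q)}\Bigr)^2\le\alpha^{1-k}\sum_Sw_S\frac Z{Z_S}.$$
Conditioning on $(\xi_i)_{i\in S}$ shows that $\mathrm E[Z/Z_S]\le1$. The weights $w_S$ sum to one. ∎

The second inequality passes from random to fixed labels. The comparison of binomial and Poisson probabilities in its proof is known [6, 9].

**Lemma 4.** *Let $G=\sup_{\gamma\in\Gamma}\sum_i\gamma(X_i,Y_i)$ be measurable, where $\Gamma$ is a family of functions into $[-\infty,\infty)$ that contains $0$. Let $0<\lambda<1$. Suppose that $\mathrm Ee^{\lambda G}\le C$ for i.i.d. samples of every size from $P_p$. If $y$ has relative class frequencies $p$, then*
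$$\mathrm E_ye^{\lambda^2G}\le C\,(1-\lambda)^{-k}.$$

*Proof.* Retain each example independently with probability $\lambda$, and let $G'$ be the statistic of the retained sample. Given the full sample, the mean of $G'$ is at least $\lambda G$. By Jensen's inequality, $\mathrm E_ye^{\lambda^2G}\le\mathrm Ee^{\lambda G'}$.

The retained class counts are independent and binomial with parameters $N_j=np_j$ and $\lambda$. Let $\pi(x;r)=e^{-x}x^r/r!$. The function $x\max_r\pi(x;r)=x\,\pi(x;\lfloor x\rfloor)$ is continuous. It is increasing, because its logarithmic derivative between integers is $(\lfloor x\rfloor+1)/x-1>0$. Hence
$$\binom Nr\lambda^r(1-\lambda)^{N-r}=\pi(\lambda N;r)\,\frac{\pi((1-\lambda)N;N-r)}{\pi(N;N)}\le\frac{\pi(\lambda N;r)}{1-\lambda}.$$
At the price of a factor $(1-\lambda)^{-k}$, we may thus replace the counts by independent Poisson variables with means $\lambda N_j$. Up to order, the resulting sample consists of a Poisson number of i.i.d. draws from $P_p$. ∎

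*Proof of Theorem 2.* Fix $y$ with relative class frequencies $p$. If $T$ exceeds the upper end point, then $\theta T-\Phi(\theta)>t$ for some $\theta>0$. Bounding $\ell(\theta)$ from below by the choice $q=p$, we find that $G_1+G_2>t$, where
$$G_1=\max_q\sum_i\log\frac{g_q}{g_p}(X_i),\qquad G_2=\sup_{\theta\ge0}\{\theta T-\psi(\theta)\},\qquad\psi(\theta)=\sum_i\log\frac{h_p^\theta}{g_p}(X_i).$$
The statistic $G_1+G_2$ has the form required in Lemma 4.

Consider it first for an i.i.d. sample from $P_p$. Then $\psi$ is the cumulant generating function of $T$ given the features. For $x>0$, the event $G_2>x$ is the union of the nested events $T>(x+\psi(\theta))/\theta$, $\theta>0$. Each has conditional probability at most $e^{-x}$, and so has their union. Thus the conditional mean of $e^{\lambda G_2}$ is at most $(1-\lambda)^{-1}$. The term $G_1$ depends only on the features, and Lemma 3 applies to it with $\xi_{ij}=f_j(X_i)/g_p(X_i)$. Consequently
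$$\mathrm Ee^{\lambda(G_1+G_2)}\le(1-\lambda)^{-k}.$$
For the minimising $\lambda$ in (8), Lemma 4 now gives
$$\mathrm P_y[G_1+G_2>t]\le(1-\lambda)^{-2k}e^{-\lambda^2t}=\delta/2 .$$
The same argument with cost $1-c$ handles the lower end point. So $I_{\rm ML}$ is honest.

To bound the length, fix any $p$ and $\theta$, and take $q^*$ and $A^\theta$ from Lemma 1. Since $\ell(0)\ge\sum_i\log g_p(X_i)$,
$$\Phi(\theta)\le\sum_iA^\theta(X_i)+G_3,\qquad G_3=\max_q\sum_i\log\frac{h_q^\theta}{h^\theta_{q^*}}(X_i).$$
The first sum has mean $\varphi(\theta)$ under $\mathrm E_p$, and also under $\mathrm E_y$ if $y$ has frequencies $p$. The exact fit inequality (2) says precisely that Lemma 3 applies to $G_3$, with $\xi_{ij}=f_j(X_i)e^{\theta c(X_i,j)}/h^\theta_{q^*}(X_i)$.

Jensen's inequality and $\lambda\downarrow0$ give $\mathrm E_pG_3\le k-1$. Lemma 4 with $\lambda=0.7$ gives $\mathrm E_yG_3\le5k$. Taking expectations in (8) for fixed $\theta$, and then using (4), proves both length bounds. ∎

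**Corollary 1.** *There is a universal constant $C$ such that, under Assumption 2 and for $\delta\le1/10$,*
$$\mathrm E_p|I_{\rm ML}|\le C\,(1+k/s)\,\bigl(\mathcal L_\delta(p)+1\bigr)\qquad\text{for all }p\in\Delta.\tag{10}$$
*Moreover, for each $\eta>0$ there is a constant $C_\eta$, depending on $\eta$ alone, such that $s\ge C_\eta k$ implies*
$$\mathrm E_p|I_{\rm ML}|\le(1+\eta)\,\mathcal L_\delta(p)+C_\eta\qquad\text{for all }p\in\Delta .$$

*Proof.* By Theorem 2 and (1), $\mathrm E_p|I_{\rm ML}|\le\omega_s(p)\,(t+k)/s$. Combine this with (9) and Theorem 1 b), c). ∎

The number of classes is absent from the constants of Theorem 1, but it appears in (10). This is unavoidable for a single interval that has to serve all priors, even when the densities are known.

**Theorem 3.** *Let $k\ge3$, $\delta\le1/10$ and $B>0$. There are densities $f_1,\dots,f_k$ and a sample size $n$ such that, with $T$ the count of one of the classes, every honest interval $I$ satisfies*
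$$\mathrm E_p|I|\ge\frac{k-2}{33\,s}\,\bigl(\mathcal L_\delta(p)+B\bigr)\qquad\text{for some }p\in\Delta .$$

Since $B$ is arbitrary, the loss cannot be absorbed into an additive term.

*Proof.* Let $m=k-2$ and $\Omega=\{0,1,\dots,m\}$, and name the classes $0,1,\dots,m,*$. Class $j\ne*$ always produces the feature $j$. Class $*$ produces $0$ with probability $1-\rho$, and otherwise a uniform element of $\{1,\dots,m\}$. Let $T$ count class $*$. Choose $\rho\in(0,1)$ so small that $s/\rho\ge B$, and that a Poisson variable with mean $m/(4\rho)$ is at least $m/(5\rho)$ with probability at least $0.98$.

For $V\subseteq\{1,\dots,m\}$ and $n>m$, let $p_V$ give weight $1/n$ to each class in $V$ and the remaining weight to class $0$. Suppose that $|V|\le m/2$, and take $\theta=\rho/2$. Every tilted component then has mass at most one on $V\cup\{0\}$, because $(1-\rho/2)e^{\rho/2}\le1$. Jensen's inequality gives $\varphi(\theta)\le0$. By (4) and $l_s\ge0$, we have $\omega_s(p_V)\le2s/\rho$. Theorem 1 a) yields
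$$\mathcal L_\delta(p_V)+B\le3.3\,s/\rho\qquad\text{if }|V|\le m/2.\tag{11}$$

We compare two ways of generating labels. In the first, $V$ is a uniformly random subset, and the labels are i.i.d. with law $p_V$. Then $T=0$. As $n\to\infty$, the numbers of features equal to $1,\dots,m$ converge in total variation to independent variables with law $\nu$, the equal mixture of the point mass at zero and $\mathrm{Poisson}(1)$.

Comparing generating functions shows that $\nu$ is the convolution of $\mathrm{Poisson}(1/4)$ with
$$\nu'(r)=\frac{e^{1/4}}{2\,r!}\Bigl(\bigl(-\tfrac14\bigr)^r+e^{-1}\bigl(\tfrac34\bigr)^r\Bigr),\qquad r=0,1,\dots$$
This is a probability distribution, since $3>e$.

In the second way, the size of class $*$ is Poisson with mean $m/(4\rho)$, and the sizes of classes $1,\dots,m$ have law $\nu'$, all independently. The remaining examples get label $0$, and the labels are permuted uniformly at random. If the sizes add up to more than $n$, all labels are set to $0$. The probability of this exception vanishes as $n\to\infty$. By Poisson thinning, the feature counts have the same limit law as before.

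In both constructions the features are exchangeable, so their law is determined by the law of the counts. Fix $n$ so large that the two feature laws differ by at most $0.02$ in total variation, and that the exception has probability at most $0.01$.

An honest interval contains $0$ with probability at least $0.9$ in the first construction. It contains a number of size at least $m/(5\rho)$ with probability at least $0.87$ in the second, hence at least $0.85$ in the first. In the first construction, therefore, $|I|\ge m/(5\rho)$ with probability at least $3/4$.

Since $|V|\le m/2$ has probability at least $1/2$, some such $V$ satisfies $\mathrm E_{p_V}|I|\ge m/(10\rho)$. Comparison with (11) completes the proof. ∎

## 4 Cost quantification

Let $\hat q$ be an ML estimate of the mixture weights. The sample version of the cost estimator for constant density ratios in Section 4 of [20] is
$$\hat T=\sum_i\sum_jc(X_i,j)\,\frac{\hat q_jf_j(X_i)}{g_{\hat q}(X_i)}.$$
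Jensen's inequality gives $\Phi(\theta)\ge\theta\hat T$, so $I_{\rm ML}$ always contains $\hat T$. If the classes have disjoint supports, then $\Phi(\theta)=\theta T$ and the interval collapses to the true total.

In regular cases the modulus has a simple large-sample form. Under $P_p$, let $w_j(X)$ be the conditional probability of class $j$, and put
$$\Sigma_{jl}=\mathrm E[w_jw_l],\qquad\beta_j=\mathrm E\bigl[\operatorname{cov}(\mathbf 1_{\{Y=j\}},c(X,Y)\mid X)\bigr].$$
Up to column scaling, $\Sigma$ is the matrix of the Scaled Probability Average method in [20], evaluated at the prior $p$.

**Proposition 1.** *Fix $\delta$, a cost $c$, linearly independent densities $f_j$, and a prior $p$ with positive entries. Let $c_i=e_ic$ with $e_i\in[0,1]$. Suppose that*
$$\sigma_c^2=\mathrm E\bigl[\operatorname{var}(c(X,Y)\mid X)\bigr]+\beta^{\top}\Sigma^{-1}\beta>0 .$$
*Then, as $n_e=\sum_ie_i^2\to\infty$,*
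$$\omega_s(p)=(2+o(1))\,\sigma_c\sqrt{2sn_e}.$$

*Proof.* Write $q_j=p_j(1+z_j)$, so that $p^\top z=0$. For the cost $c$, the function $F(\theta,q)=\mathrm E\log\sum_jw_j(1+z_j)e^{\theta c(X,j)}$ is smooth near $(\theta,z)=0$. Its second-order Taylor polynomial is
$$\theta\,\mathrm Ec+\tfrac12\theta^2\,\mathrm E[\operatorname{var}(c\mid X)]+\theta\,\beta^\top z-\tfrac12z^\top\Sigma z .$$
By linear independence, $\Sigma$ is positive definite. The maximiser $z=\theta\Sigma^{-1}\beta$ of this polynomial satisfies the constraint, because $\Sigma\mathbf 1=p$ and $\mathbf 1^\top\beta=0$. The implicit function theorem and concavity in $q$ give
$$\max_qF(\theta,q)=\theta\,\mathrm Ec+\sigma_c^2\theta^2/2+O(|\theta|^3).$$
Summing over $i$, with $\theta e_i$ in place of $\theta$, we get
$$\varphi(\theta)-\theta\,\mathrm E_pT=n_e\bigl(\sigma_c^2\theta^2/2+O(|\theta|^3)\bigr).$$
By convexity of $\varphi$, values of $\theta$ bounded away from zero give deviations from $\mathrm E_pT$ of order at least $n_e$ in (4). Optimising over small $\theta$ proves the claim. ∎

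This variance is of the kind familiar from the information bounds in [22]. Its first term is the uncertainty about the labels when the prior is known. The second is the effect of not knowing the prior.

Suppose there are two classes, class 1 has probability $\pi$, and $T$ is its count. Let $R^2=\operatorname{var}(w_1)/(\pi(1-\pi))$. Then $\beta_1=-\beta_2=\pi(1-\pi)(1-R^2)$, and
$$\sigma_c^2=\pi(1-\pi)\,\frac{1-R^2}{R^2}.\tag{12}$$
In [20], the same coefficient, evaluated at the training prior, measures how much of a change in the prior the covariate shift estimator picks up. Formula (12) degenerates as $\pi$ or $R^2$ approaches $0$ or $1$. Theorems 1 and 2 hold with unchanged constants in these regimes.

## 5 Loss rates with fixed exposures

The loss on a portfolio is the sum of the exposures of the defaulted loans. The exposures can be modelled in two ways.

If the exposure is one of the features and enters the density ratios, as recommended in [20], then Assumption 2 holds and the ML interval applies directly.

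Alternatively, the exposures $e_i$ may be fixed numbers with an arbitrary relation to the defaults, while the score distributions depend only on the class. This is closer to the advice in [10] to keep the cost out of the classifier. Theorem 1 covers this case with $c_i(x,j)=e_i\mathbf 1_{\{j=1\}}$, for any concentration of the portfolio. If there are only $b$ distinct exposures, we can also treat each pair of exposure and class as a class of its own, and record the exposure as a feature. Theorem 2 with $bk$ classes then gives an honest interval from the density ratios alone.

For illustration, take the figures $\pi=2.2\%$ and $R^2=7.7\%$ from the fictitious mortgage portfolio in [20], and assume $10{,}000$ loans of equal size. Formula (12) gives $\sigma_c\approx0.51$. For $\delta=0.05$, the approximation in Proposition 1 corresponds to a half-width of about $1.4$ percentage points for the loss rate. Treating the prior as known would give only about $0.4$ points.

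## 6 Conclusions

We have shown that exact fits determine how well realised counts, costs and losses can be inferred from unlabelled data. The exact fit modulus gives both the pointwise and the minimax length of honest intervals, with constants that do not depend on the model. Maximum likelihood on cost-tilted components attains this length for all priors at once, up to a factor of order $1+k/\log(2/\delta)$. This order is the best possible.

Two limitations remain. First, the leading constants are sharp only at high confidence. For two classes and $\delta=0.05$, the threshold in (8) is about $15.6$, so in regular cases our length bound is about three times the length of the interval from the normal approximation. Second, as in [20], the density ratios are taken as known. The error from estimating them on a training set is not included.
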